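# On the Tradeoff between Degree and Ramification in Parametric Linear System Solving

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system whose coefficients are polynomials in some parameters is solved by a list of regimes, each a formula together with a condition under which it is valid. Even when the rank never changes, the usual formulas fail at some parameter values. We ask what it costs, in degree, to reduce this *ramification*.

Consider a homogeneous $m\times n$ system of nullity $c=n-m\ge2$, whose entries are generic complex polynomials of degree $d$ in two or more parameters. Suppose a polynomial nullspace basis with column degrees $\delta_1,\dots,\delta_c$ is valid wherever certain polynomials, with $w$ free coefficients in all, are nonzero. We prove that
$$3(c-1)(\delta_1+\dots+\delta_c-md)+2w\ \ge\ mn(3d-2).$$

For two parameters, nullity two and $d\le2$ we prove a converse. For example, a generic linear $m\times(m+2)$ system has a basis of degree at most $\delta$, valid off a curve of degree at most $e\le2\delta-m$, if and only if $6\delta+e(e+3)\ge m(m+5)$. This gives the exact tradeoff over the whole range from Cramer's rule to a single formula valid everywhere.

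We apply this to the Hermite form method of Corless, Giesbrecht, Rafiee Sevyeri and Saunders. A generic linear bivariate $(m+2)\times m$ matrix has a constant Hermite form, yet every unimodular cofactor has degree at least $m(m+7)/10$. For cofactors of degree at most $\delta$, where $\delta\ge m(m+6)/8$, the least number of ramification points is exactly $\max(0,\,m(m+5)/2-3\delta)$.

## 1 Introduction

A symbolic answer usually has two parts: a formula, and a proviso saying where the formula may be used. We would like the formula to be small and the proviso to exclude little. Sometimes the problem dictates the proviso, as when a matrix loses rank. At other times the proviso only records a choice made by the solver, such as a pivot, and one may hope that a better choice would remove it.

Corless et al. (2025) make this distinction for Parametric Linear Systems (PLS), separating *intrinsic singularities* from the *ramifications* of a particular solution. For two parameters $x,y$ they compute a Hermite form over $\mathsf F(y)[x]$, and add a regime for each irreducible factor of the denominators that appear. Their bounds on the degree of the unimodular cofactor and on the number of these regimes are both quadratic in the matrix dimension, up to logarithmic factors (their Theorems 4.6 and 6.1). For a rectangular matrix the cofactor is far from unique, and Cramer's rule has only linear degree. It is natural to ask how much better any choice could do.

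We study this question for generic underdetermined homogeneous systems over $\mathbb C$. The basic case is an $m\times(m+2)$ matrix whose entries have degree one in $x,y$. It has rank $m$ at every point, so all ramification comes from the solver. Cramer's rule gives a nullspace basis of degree $m$ that fails on a curve of degree $m$. We show that, for $0\le e\le 2\delta-m$, a basis of degree at most $\delta$ that fails only on a curve of degree at most $e$ exists exactly when
$$6\delta+e(e+3)\ \ge\ m(m+5). \tag{1.1}$$
The restriction on $e$ loses nothing, since a basis of degree $\delta$ fails on a curve of degree at most $2\delta-m$.

Thus lowering the degree of Cramer's curve to $(1-\varepsilon)m$ already forces $\delta\ge\varepsilon m^2/6$. Removing the curve entirely takes degree exactly $\lceil m(m+5)/6\rceil$. If only lines $y=a$ may be excluded, as in the Hermite form method, then quadratic degree is necessary however many lines are allowed.

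Section 2 reviews earlier work and Section 3 gives the definitions. Section 4 restates the problem in terms of vector bundles. Section 5 proves the lower bound, for any nullity and any number of parameters, both at least two. Section 6 proves the converse for two parameters, nullity two and entries of degree one or two. Section 7 treats Hermite forms and gives examples.

## 2 Previous Work on Degrees of Parametric Solutions

Sit (1992) builds regimes from minors, and Corless and Jeffrey (1997) return the generic answer with a proviso. The degree bounds of Corless et al. (2025) rest on those of Giesbrecht and Kim (2013) for Hermite forms. These results describe particular methods, and do not limit what another choice of basis could achieve.

Seshadri (1958) proved that projective modules over a bivariate polynomial ring are free, so a bivariate matrix of constant rank has a nullspace basis valid everywhere. Upper bounds on its degree follow from the effective Quillen–Suslin theorems of Fitchas and Galligo (1990) and Caniglia et al. (1993). For a single row the question arises for $\mu$-bases of surfaces (Chen et al., 2005), with upper bounds by Cid-Ruiz (2019) and Cortadellas Benítez et al. (2020). That literature concerns worst-case growth when no ramification is allowed. Our question is how the least degree depends on the ramification that is allowed. We know of no earlier lower bound or exact result for it.

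The tools come from the theory of vector bundles. The pairing in Section 5 is the one behind the symplectic and Poisson structures on moduli of sheaves (Mukai, 1984; Bottacin, 1995, 2000). The idea of bounding a dimension by showing that this pairing vanishes along a filtration is modelled on work on the global nilpotent cone (Laumon, 1988; Ginzburg, 2001). Elementary modifications are classical (Maruyama, 1982). Section 6 relies on an irreducibility theorem of Hirschowitz and Laszlo (1993). For standard facts on cohomology, Quot schemes and regularity we refer to Hartshorne (1977) and Huybrechts and Lehn (2010).

## 3 Definitions and Notation

We work over $\mathbb C$. The parameters are $x,y$ unless more are mentioned, and degree means total degree. Matrices are written in bold. For a finite set $N$ of nonzero polynomials, $D(N)$ is the set of points where none of them vanishes. Throughout, $m,d\ge1$ and $c=n-m\ge2$.

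**Definition 3.1.** An $m\times n$ matrix of degree $d$ is **generic** if the coefficients of all monomials of degree at most $d$, in all its entries, are algebraically independent over $\mathbb Q$. It is **linear** if $d=1$.

**Definition 3.2.** An **open regime** for $\mathbf A$ is a pair $(\mathbf B,N)$, where $\mathbf B$ is a polynomial matrix whose columns form a basis of the nullspace of $\mathbf A$ at every point of $D(N)$. The **weight** of $N$ is
$$w(N)=\sum_{f\in N}\bigl(\text{number of terms of } f-1\bigr).$$

The weight counts the coefficients left free once each polynomial is normalized. A curve of degree $e$ has weight at most $e(e+3)/2$. A set of $\nu$ lines $y=a_i$ has weight at most $\nu$.

Every PLS solution of $\mathbf A\mathbf u=0$ over the whole parameter space, in the sense of Corless et al. (2025), contains an open regime. Indeed, finitely many proper subvarieties cannot cover the space, so some regime imposes no equations. Its denominators do not vanish on $D(N)$ and can be cleared column by column. We always measure degrees after doing so.

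**Example 3.3.** For $\mathbf A=[\,x\ \ y\ \ 1\,]$, pivoting on $x$ gives the columns $(-y,x,0)^T$ and $(-1,0,x)^T$, with $N=\{x\}$. Pivoting on $1$ gives $(1,0,-x)^T$ and $(0,1,-y)^T$, with $N=\emptyset$. The line $x=0$ is ramification, and here it can be removed at no cost.

**Remark 3.4.** Fix bounds on the column degrees of $\mathbf B$, the size of $N$, and the monomials allowed in each member of $N$. By Chevalley's theorem, the matrices $\mathbf A$ having such an open regime form a constructible set defined over $\mathbb Q$. If this set is dense, it contains every generic matrix and a nonempty Zariski-open set. Otherwise it contains no generic matrix and misses a nonempty Zariski-open set. So for each such choice of bounds, our conclusions about generic matrices also hold for almost all integer matrices.

## 4 Reduction of open regimes to vector bundles

Let $\mathbb P^2$ have coordinates $(x:y:t)$, and let $L$ be the line $t=0$ at infinity. The *discriminant* of a sheaf $\mathcal K$ of rank $c$ on $\mathbb P^2$ is
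$$\Delta(\mathcal K)=c_1^2-2c\cdot\mathrm{ch}_2 .$$
It is unchanged by twisting, and in rank two it equals $4c_2-c_1^2$. For a vector bundle, Riemann–Roch gives $\chi(\operatorname{End}\mathcal K)=c^2-\Delta(\mathcal K)$. Hence
$$h^1(\operatorname{End}\mathcal K)-h^0(\operatorname{End}\mathcal K)\ \ge\ \Delta(\mathcal K)-c^2. \tag{4.1}$$

Homogenize the entries of $\mathbf A$ to degree $d$. Constant $m\times n$ matrices of rank less than $m$ have codimension $c+1\ge3$. So the matrices $\mathbf A$ of rank $m$ at every point of $\mathbb P^2$ form a nonempty open set $\mathcal A$, which contains the generic ones. For $\mathbf A\in\mathcal A$ we have an exact sequence of vector bundles
$$0\to\mathcal K\to\mathcal O^n\xrightarrow{\ \mathbf A\ }\mathcal O(d)^m\to0. \tag{4.2}$$
It gives $c_1(\mathcal K)=-md$ and $\mathrm{ch}_2(\mathcal K)=-md^2/2$, so $\Delta(\mathcal K)=mnd^2$.

**Lemma 4.1.** *Let $\mathbf A\in\mathcal A$. Polynomial $n\times c$ matrices $\mathbf B$ with $\mathbf A\mathbf B=0$ and column degrees at most $\delta_1,\dots,\delta_c$ correspond to maps*
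$$\varphi:\ \mathcal E=\bigoplus_i\mathcal O(-\delta_i)\longrightarrow\mathcal K .$$
*The determinant of $\varphi$ is a form of degree $\ell=\sum_i\delta_i-md$. The pair $(\mathbf B,N)$ is an open regime if and only if $\det\varphi$ has no zero in $D(N)$.*

*Proof.* A nullvector of degree at most $\delta$ homogenizes to a section of $\mathcal K(\delta)$, and conversely. The determinant is a section of $\det\mathcal K\otimes(\det\mathcal E)^{-1}=\mathcal O(\ell)$. It is nonzero at a point exactly when the columns form a basis of the fibre of $\mathcal K$ there. ∎

We also need to know how $\mathcal K$ moves with $\mathbf A$. Choose right inverses $\sigma_\alpha$ of $\mathbf A$ on an open cover of $\mathbb P^2$. For an $m\times n$ matrix $\dot{\mathbf A}$ of forms of degree $d$, let $\mathrm{ks}(\dot{\mathbf A})\in H^1(\operatorname{End}\mathcal K)$ be the class of the cocycle $(\sigma_\alpha-\sigma_\beta)\dot{\mathbf A}|_{\mathcal K}$. Modulo $\epsilon^2$, the kernel of $\mathbf A+\epsilon\dot{\mathbf A}$ is locally $(1-\epsilon\sigma_\alpha\dot{\mathbf A})\mathcal K$. So up to sign, $\mathrm{ks}$ is the Kodaira–Spencer map of the family (4.2).

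**Lemma 4.2.** *The image of $\mathrm{ks}$ has codimension at most $mn(d-1)(d-2)/2$. In particular, $\mathrm{ks}$ is onto when $d\le2$.*

*Proof.* Up to sign, $\mathrm{ks}$ is the composite
$$\operatorname{Hom}(\mathcal O^n,\mathcal O(d)^m)\to\operatorname{Hom}(\mathcal K,\mathcal O(d)^m)\to\operatorname{Ext}^1(\mathcal K,\mathcal K).$$
The first map is onto because $H^1(\mathcal O)=0$. The cokernel of the second embeds in $H^1(\mathcal K^\vee)^n$. By the dual of (4.2), $H^1(\mathcal K^\vee)$ embeds in $H^2(\mathcal O(-d))^m$, which has dimension $m(d-1)(d-2)/2$. ∎

## 5 A lower bound for degree and ramification

**Theorem 5.1.** *Let $\mathbf A$ be a generic $m\times n$ matrix of degree $d$ in two or more parameters, with $c=n-m\ge2$. Let $(\mathbf B,N)$ be an open regime with column degrees at most $\delta_1,\dots,\delta_c$, and put $\ell=\sum_i\delta_i-md$. Then*
$$3(c-1)\,\ell+2\,w(N)\ \ge\ mn(3d-2).$$

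It suffices to treat two parameters. For the others, substitute rational numbers chosen so that no member of $N$ becomes zero. The matrix stays generic, and neither the degrees nor the weight increase.

The proof compares two estimates. Since $\mathbf A$ is generic, it can be deformed in all but $w(N)$ directions while $N$ stays fixed and $\mathbf B$ follows. On the other hand, the resulting deformations of $\mathcal K$ are nearly isotropic for Serre duality. They can exceed half of $H^1(\operatorname{End}\mathcal K)$ only by an amount proportional to $(c-1)\ell$.

### 5.1 A chain of modifications

Scale each member of $N$ so that one coefficient is $1$. Let $k\subset\mathbb C$ be the algebraic closure of the field generated by the remaining coefficients. Its transcendence degree over $\mathbb Q$ is at most $w=w(N)$.

The curve $\Gamma=\mathbb P^2\setminus D(N)$, which includes $L$, is defined over $k$. By blowing up points over $\Gamma$, choose $\pi:X\to\mathbb P^2$, defined over $k$, such that every irreducible component of $\pi^{-1}(\Gamma)$ is smooth. We regard $X$ as a complex surface, and identify $X\setminus\pi^{-1}(\Gamma)$ with $D(N)$.

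Let $G$ be a smooth cubic that meets $\Gamma$ transversally and avoids the points blown up. We identify $G$ with its preimage, so $\mathcal O_X(-G)=\pi^*\mathcal O(-3)$. Let $\varphi:\mathcal E\to\mathcal K$ be as in Lemma 4.1.

**Lemma 5.2.** *There are vector bundles*
$$\pi^*\mathcal E=\mathcal K_0\subset\mathcal K_1\subset\dots\subset\mathcal K_p=\pi^*\mathcal K$$
*such that each $\mathcal K_j/\mathcal K_{j-1}$ is a line bundle on a component $\Gamma_j$ of $\pi^{-1}(\Gamma)$, and $\sum_j\Gamma_j\cdot G=3\ell$.*

*Proof.* We work downward from $\pi^*\mathcal K$. If the current bundle $\mathcal F$ is not $\pi^*\mathcal E$, the determinant of $\pi^*\mathcal E\to\mathcal F$ vanishes on some component $\Gamma'$. The image of $\pi^*\mathcal E$ in $\mathcal F|_{\Gamma'}$ then has rank less than $c$. Since $\Gamma'$ is smooth, $\mathcal F|_{\Gamma'}$ has a line bundle quotient $\mathcal Q$ in which this image is zero.

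Replace $\mathcal F$ by the kernel of $\mathcal F\to\mathcal Q$. This is a vector bundle containing $\pi^*\mathcal E$, and the divisor of the determinant drops by $\Gamma'$. The process therefore stops. The sum $\sum_j\Gamma_j$ is the pullback of the curve $\det\varphi=0$, which has degree $\ell$. ∎

Locally, $\mathcal K_j$ has a frame $v_1,\dots,v_c$ such that $uv_1,v_2,\dots,v_c$ is a frame of $\mathcal K_{j-1}$. Here $u$ is a local equation of $\Gamma_j$, which we take to be defined over $k$. Call such a frame *adapted*.

All the $\mathcal K_j$ agree on $D(N)$. Let $\mathfrak g$ be the sheaf of their endomorphisms with arbitrary poles along $\pi^{-1}(\Gamma)$. Inside $\mathfrak g$ put
$$\mathfrak a_j=\operatorname{End}\mathcal K_j,\qquad \mathfrak p_j=\mathfrak a_{j-1}\cap\mathfrak a_j .$$
In the frame $uv_1,v_2,\dots,v_c$, a section of $\mathfrak a_{j-1}$ lies in $\mathfrak p_j$ exactly when $u$ divides the $c-1$ off-diagonal entries of its first column. So $\mathfrak p_j$ is locally free, and
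$$\mathfrak a_{j-1}/\mathfrak p_j\ \text{ is a vector bundle of rank } c-1 \text{ on }\Gamma_j. \tag{5.1}$$

**Definition 5.3.** Let $T$ be the vector space of tuples
$$\theta_j\in H^0(\mathfrak g/\mathfrak a_j)\quad(0\le j\le p),\qquad \eta_j\in H^0(\mathfrak g/\mathfrak p_j)\quad(1\le j\le p),$$
such that $\theta_0=0$ and each $\eta_j$ maps to both $\theta_{j-1}$ and $\theta_j$. Let $\kappa:T\to H^1(\mathfrak a_p)$ send a tuple to the coboundary of $\theta_p$. Define $T^-$ and $\kappa^-:T^-\to H^1(\mathfrak a_p(-G))$ in the same way, with every sheaf twisted by $\mathcal O_X(-G)$.

The space $T$ is finite dimensional, since $\eta_j\in H^0(\mathfrak a_{j-1}/\mathfrak p_j)$ whenever $\theta_{j-1}=0$. Pullback by $\pi$ preserves the cohomology of vector bundles, so $H^i(\mathfrak a_p)=H^i(\operatorname{End}\mathcal K)$. We write $h^i$ for the dimension of this space.

### 5.2 Three dimension estimates

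**Lemma 5.4.** $\dim\kappa(T)\ \ge\ h^1-w-mn(d-1)(d-2)/2$.

*Proof.* Let $\partial$ be a derivation of the field $\mathbb C$ that vanishes on $k$. Acting on coefficients, it gives a derivation of $\mathcal O_X$, and it acts on sections of every bundle defined over $k$. By a *connection* we mean an additive operator $\nabla$ on sections with $\nabla(fv)=(\partial f)v+f\nabla v$. The difference of two connections is $\mathcal O_X$-linear. Since $\mathcal K_0$ is defined over $k$, it has a global connection $\nabla_0$.

Given an adapted frame, let $\nabla$ be the local connection with $\nabla v_i=0$ for all $i$. It preserves $\mathcal K_j$, and it preserves $\mathcal K_{j-1}$ because $\partial u=0$. Two connections preserving both bundles differ by a section of $\mathfrak p_j$. So the local sections $\nabla-\nabla_0$ of $\mathfrak g$ glue to some $\eta_j\in H^0(\mathfrak g/\mathfrak p_j)$.

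Similarly, let $\theta_j$ be the class of $\nabla-\nabla_0$ for any local connection $\nabla$ preserving $\mathcal K_j$. Then $\theta_0=0$, and $\eta_j$ maps to $\theta_{j-1}$ and $\theta_j$. We have constructed an element of $T$.

To compute its image under $\kappa$, use the local connections on $\mathcal K_p\subset\mathcal O_X^n$ given by
$$\nabla_\alpha v=\partial v+\sigma_\alpha(\partial\mathbf A)v .$$
They preserve $\mathcal K_p$ because $\mathbf A\nabla_\alpha v=\partial(\mathbf Av)=0$. Their differences are $(\sigma_\alpha-\sigma_\beta)\,\partial\mathbf A$. Hence $\mathrm{ks}(\partial\mathbf A)\in\kappa(T)$.

Since $\mathbf A$ is generic, we can omit at most $w$ of its coefficients so that the rest are algebraically independent over $k$. In characteristic zero, $\partial$ can be given arbitrary values on these. So the matrices $\partial\mathbf A$ fill a subspace of codimension at most $w$. The claim now follows from Lemma 4.2. ∎

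**Lemma 5.5.** $\dim\kappa(T)+\dim\kappa^-(T^-)\ \le\ h^1$.

*Proof.* Cup product and trace give pairings
$$H^1(\mathfrak a_j)\times H^1(\mathfrak a_j(-G))\to H^2(\mathcal O_X(-G))=\mathbb C ,$$
and likewise for $\mathfrak p_j$. Take $(\theta,\eta)\in T$ and $(\theta',\eta')\in T^-$. Let $b_j$ be the pairing of the coboundaries of $\theta_j$ and $\theta'_j$.

The coboundaries of $\theta_{j-1}$ and $\theta_j$ are both images of the coboundary of $\eta_j$ in $H^1(\mathfrak p_j)$. The same holds for the primed classes. The trace forms of $\mathfrak a_{j-1}$ and $\mathfrak a_j$ agree on $\mathfrak p_j$, since both are restricted from $\mathfrak g$. So $b_{j-1}$ and $b_j$ both equal the pairing of the coboundaries of $\eta_j$ and $\eta_j'$. As $b_0=0$, we get $b_p=0$.

Thus $\kappa(T)$ and $\kappa^-(T^-)$ are orthogonal. For $j=p$ the pairing is Serre duality on $\mathbb P^2$, which is perfect. ∎

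**Lemma 5.6.** $\dim\kappa(T)-\dim\kappa^-(T^-)\ \le\ 3(c-1)\ell-c^2+h^0$.

*Proof.* A local equation $g$ of $G$ is not a zero divisor on $\mathfrak g/\mathfrak a_j$. Indeed, if $\gamma$ is a section of $\mathfrak g$ and $g\gamma$ lies in $\mathfrak a_j$, then $\gamma$ lies in $\mathfrak a_j$ outside the finite set $G\cap\Gamma$. It then lies in $\mathfrak a_j$ everywhere, because $\mathfrak a_j$ is locally free on a smooth surface. The same argument applies to $\mathfrak p_j$. Hence $T^-$ is the subspace of $T$ on which every $\eta_j$ restricts to zero on $G$.

Impose these conditions in order. If $\eta_1,\dots,\eta_{j-1}$ vanish on $G$, then so does $\theta_{j-1}$. Therefore $\eta_j|_G$ lies in the image of $(\mathfrak a_{j-1}/\mathfrak p_j)|_G$. By (5.1), that sheaf has length $(c-1)\,\Gamma_j\cdot G$. Summing over $j$ and using Lemma 5.2,
$$\dim T/T^-\le3(c-1)\ell. \tag{5.2}$$

Next we compare the kernels $\ker\kappa^-\subseteq\ker\kappa$. The global endomorphisms of $\mathcal E$, restricted to $G$, span a space of dimension at least $c^2$. To see this, note that each diagonal position contributes $1$. Each pair of opposite positions $(i,i')$, $(i',i)$ contributes $2$ if $\delta_i=\delta_{i'}$, and at least $3$ otherwise. Choose $W\subseteq H^0(\mathfrak a_0)$ of dimension $c^2$ on which restriction to $G$ is injective.

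Reducing $\beta\in W$ modulo every $\mathfrak a_j$ and $\mathfrak p_j$ gives an element of $\ker\kappa$. Suppose this element lies in $\ker\kappa^-$. Then its component $\theta_p$ lifts to some $\gamma\in H^0(\mathfrak g(-G))$. So $\beta-\gamma\in H^0(\mathfrak a_p)$, and this endomorphism agrees with $\beta$ on $G\cap D(N)$. The $\beta\in W$ with this property therefore form a space of dimension at most $h^0$. Hence
$$\dim\ker\kappa-\dim\ker\kappa^-\ge c^2-h^0 .$$
Subtracting this from (5.2) proves the lemma. ∎

*Proof of Theorem 5.1.* Adding Lemmas 5.5 and 5.6 gives
$$2\dim\kappa(T)\le h^1+h^0-c^2+3(c-1)\ell .$$
Combining this with Lemma 5.4 and (4.1),
$$mnd^2\ \le\ h^1-h^0+c^2\ \le\ 3(c-1)\ell+2w+mn(d-1)(d-2).$$
Finally, $d^2-(d-1)(d-2)=3d-2$. ∎

**Corollary 5.7.** *In Theorem 5.1, suppose there are two parameters.*

(a) *If $\mathbf B$ is valid off a curve of degree $e$, then $3(c-1)\ell+e(e+3)\ge mn(3d-2)$.*

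(b) *If $\mathbf B$ is valid off $\nu$ lines $y=a_i$, then $3(c-1)\ell+2\min(\nu,\ell)\ge mn(3d-2)$.*

*Proof.* In (a), let $N$ consist of the equation of the curve. In (b), the polynomial $\det\varphi(x,y,1)$ has degree at most $\ell$ and vanishes only on the given lines. So at most $\min(\nu,\ell)$ of them need to be excluded. ∎

## 6 Attaining the bound in nullity two

We now take $c=2$ and construct a basis by shrinking $\mathcal K$ along one line at a time. To match Theorem 5.1, a step along $L$ must lower the discriminant by $3$ on average, and a step along a new line $y=a$ must lower it by $5$. The bundles produced by such steps need not be general, so we also need a deformation argument.

A torsion-free sheaf $\mathcal K$ on $\mathbb P^2$ is *prioritary* if $\operatorname{Hom}(\mathcal K,\mathcal K(-2))=0$, or equivalently $\operatorname{Ext}^2(\mathcal K,\mathcal K(-1))=0$. This is an open condition in flat families.

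**Fact 6.1** (Hirschowitz and Laszlo, 1993). *The stack of prioritary sheaves on $\mathbb P^2$ with given rank and Chern classes is smooth and, if nonempty, irreducible.*

We write $\mathcal P(c_1,c_2)$ for this stack in rank two. By irreducibility, finitely many open conditions can be met simultaneously if each can be met separately.

**Lemma 6.2.** *Let $\mathcal K$ be a vector bundle of rank two such that every subsheaf $\mathcal O(a)\subset\mathcal K$ has $2a\le c_1+1$. Then $\mathcal K$ is prioritary.*

*Proof.* A nonzero map $\mathcal K\to\mathcal K(-2)$ has determinant in $H^0(\mathcal O(-4))=0$, so it has rank one. Its kernel is some $\mathcal O(a)$. Its image agrees with $\mathcal O(c_1-a)$ outside a finite set, which gives $\mathcal O(c_1-a+2)\subset\mathcal K$. Adding the inequalities for these two subsheaves gives $2c_1+4\le2c_1+2$, a contradiction. ∎

**Definition 6.3.** Let $\mathcal K$ be a vector bundle of rank two and $\Lambda$ a line. A **descent** of $\mathcal K$ along $\Lambda$ is the kernel $\mathcal K'$ of a surjection $\mathcal K\to\mathcal O_\Lambda(q)$ with $2q\le c_1(\mathcal K)$.

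The kernel $\mathcal K'$ is a vector bundle, and the determinant of $\mathcal K'\to\mathcal K$ is the equation of $\Lambda$. Since $\mathrm{ch}_2(\mathcal O_\Lambda(q))=q-\tfrac12$, we have
$$c_1(\mathcal K')=c_1(\mathcal K)-1,\qquad \Delta(\mathcal K')=\Delta(\mathcal K)-2\bigl(c_1(\mathcal K)-2q\bigr)-1. \tag{6.1}$$

**Lemma 6.4.** *Let $\mathcal U\subseteq\mathcal P(c_1,c_2)$ be open. Suppose a prioritary bundle $\mathcal K'$ is obtained from a bundle $\mathcal K\in\mathcal U$ by $i$ successive descents along $\Lambda$. Then every bundle in some open neighbourhood of $\mathcal K'$ is obtained from a member of $\mathcal U$ by $i$ descents along $\Lambda$.*

*Proof.* Consider one descent, and put $q'=c_1(\mathcal K)-q\ge q$. The inclusions $\mathcal K'(-1)\subset\mathcal K(-1)\subset\mathcal K'$ give an exact sequence
$$0\to\mathcal O_\Lambda(q-1)\to\mathcal K'|_\Lambda\to\mathcal O_\Lambda(q')\to0 ,$$
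and $\mathcal K$ is the kernel of $\mathcal K'(1)\to\mathcal O_\Lambda(q'+1)$.

Let $\mathcal K'$ move in a family of bundles over a base $S$. The relative Quot scheme of line bundle quotients on $\Lambda$ is smooth over $S$ at the quotient above, because $H^1(\mathcal O_\Lambda(q'-q+1))=0$. Taking kernels gives a family of bundles through $\mathcal K$, over a base that is smooth over $S$. Each member descends to the corresponding member of the original family.

Now start with a smooth chart $S$ of the stack at $\mathcal K'$, and apply this construction $i$ times. Shrink the last base so that all its members lie in $\mathcal U$. Its image in the stack containing $\mathcal K'$ is open, since smooth maps are open. ∎

**Lemma 6.5.** *Suppose $\mathcal P(c_1,c_2)$ contains a vector bundle and $\Delta=4c_2-c_1^2>0$. Then all bundles in a nonempty open subset admit the following sequences of descents. Each ends in a prioritary bundle, whose discriminant we call $\Delta'$.*

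(a) *If $c_1$ is odd: one descent along $L$, with $\Delta'=\Delta-3$.*

(b) *If $c_1$ is even: one descent along some line $y=at$, with $-1\le\Delta'\le\Delta-5$.*

(c) *If $c_1$ is even: $i$ descents along $L$, with $\Delta'=\Delta-i^2$. Here $i=1$ is always allowed, and $i=2,3$ are allowed when $\Delta\ge8$.*

*Proof.* Twist so that $c_1\in\{0,-1\}$. Then $c_2\ge1$. Let $Z_1,Z_2$ be sets of points off $L$, with $c_2$ points in all. Take $Z_1$ nonempty, and take $Z_2$ nonempty as well if $c_2\ge2$. The sum of twisted ideal sheaves $\mathcal I_{Z_1}\oplus\mathcal I_{Z_2}(c_1)$ lies in $\mathcal P(c_1,c_2)$ and satisfies the open conditions
$$\mathcal K|_L\cong\mathcal O_L\oplus\mathcal O_L(c_1),\qquad H^0(\mathcal K(-1))=0,\qquad H^0(\mathcal K)=0\ \text{ unless }\Delta=4 .$$
By Fact 6.1 these hold on a nonempty open set of vector bundles. Let $\mathcal K$ be one of them.

Every subsheaf $\mathcal O(a)$ of $\mathcal K$ has $a\le0$, and $a\le-1$ unless $\Delta=4$. The same is true of any subsheaf of $\mathcal K$ in place of $\mathcal K$. So in all three cases Lemma 6.2 shows that the final bundle is prioritary. It remains to find the descents.

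(a) Use the quotient $\mathcal O_L(-1)$ of $\mathcal K|_L$, and apply (6.1).

(b) Here $\mathcal K^\vee\cong\mathcal K$. By Serre duality and Riemann–Roch, $H^1(\mathcal K(-2))$ and $H^1(\mathcal K(-1))$ both have dimension $c_2$. Multiplication by the equation of a line $\Lambda$ maps the first space to the second, with kernel $H^0(\mathcal K(-1)|_\Lambda)$. In particular, multiplication by $t$ is bijective.

Hence for some $a\in\mathbb C$, multiplication by $y-at$ has a kernel of dimension $b$ with $1\le b\le c_2$. On that line $\mathcal K$ splits as $\mathcal O(b)\oplus\mathcal O(-b)$. The descent with $q=-b$ has $\Delta'=4c_2-4b-1$, which lies in the stated range.

(c) Write $iL$ for the scheme $t^i=0$. Since $H^1(\mathcal O_L(-1))=0$, a frame of $\mathcal K|_L$ extends to $2L$. Lift it to $3L$ on each of the charts $x\ne0$ and $y\ne0$. The space $H^1(\mathcal O_L(-2))$ is one dimensional, so we can adjust the lifts to make the transition matrix
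$$\mathbf I+\frac{t^2}{xy}\,\mathbf C ,\qquad \mathbf C\in\mathbb C^{2\times2}.$$
A constant change of frame makes $\mathbf C$ triangular. So $\mathcal K|_{3L}$ has a line bundle quotient $\mathcal Q$ with $\mathcal Q|_L=\mathcal O_L$.

For $0\le i\le3$, let $\mathcal K^{(i)}$ be the kernel of $\mathcal K\to\mathcal Q|_{iL}$. For $i\ge1$ we have $\mathcal K^{(i-1)}/\mathcal K^{(i)}\cong\mathcal O_L(1-i)$ and $c_1(\mathcal K^{(i-1)})=1-i$. So each step is a descent. By (6.1), the three steps lower the discriminant by $1$, $3$ and $5$. ∎

Say that a bundle $\mathcal K$ of rank two has **type** $(\ell,e,\nu)$ if there is a map $\mathcal O(a)^2\to\mathcal K$ whose determinant is a nonzero form
$$t^{\ell-e-\nu}\,f(x,y,t)\,h(y,t),\qquad \deg f=e,\quad\deg h=\nu .$$
The forms $f$ and $h$ may be divisible by $t$. The property is unchanged by twisting $\mathcal K$.

**Lemma 6.6.** *Suppose $\mathcal P(c_1,c_2)$ contains a vector bundle, and put $\Delta=4c_2-c_1^2$. Let $\ell,e,\nu\ge0$ be integers with*
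$$\ell\equiv c_1\ (\mathrm{mod}\ 2),\qquad e\le\ell,\qquad e+2\nu\le2\lfloor\ell/2\rfloor+1, \tag{6.2}$$
$$-1\le\Delta\le3\ell+e(e+3)+2\nu. \tag{6.3}$$
*Then every nonempty open $\mathcal U\subseteq\mathcal P(c_1,c_2)$ contains a bundle of type $(\ell,e,\nu)$.*

*Proof.* Note that (6.2) implies $e+\nu\le\ell$. We use induction on $\ell$, with two base cases.

Suppose first that $\Delta\le0$. Up to a twist, the stack contains $\mathcal O^2$ or $\mathcal O\oplus\mathcal O(-1)$. These bundles are rigid, so they are open points, and they lie in $\mathcal U$ by Fact 6.1. A diagonal matrix of powers of $t$ gives the required map.

Suppose next that $\ell=e$, so that $\nu=0$. Twist so that $c_1=e$. By Riemann–Roch and (6.3),
$$\chi=2+(e^2+6e-\Delta)/4\ge2 .$$
So we can divide $\lceil\Delta/4\rceil$ general points into sets $Z_1,Z_2$ such that both summands of
$$\mathcal I_{Z_1}(\lceil e/2\rceil)\oplus\mathcal I_{Z_2}(\lfloor e/2\rfloor)$$
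have a nonzero section and no higher cohomology. This sheaf lies in $\mathcal P(c_1,c_2)$. Its two sections extend to all nearby sheaves and stay independent at a general point. By Fact 6.1, some bundle in $\mathcal U$ has two such sections. Their determinant is a nonzero form of degree $e$, as required.

Now let $\Delta>0$ and $\ell>e$. Choose $\mathcal K\in\mathcal U$ as in Lemma 6.5, and descend as follows.

| Case | Descent | New type |
|---|---|---|
| $\ell$ odd | (a) | $(\ell-1,e,\nu)$ |
| $\ell$ even, $\nu>0$ | (b) | $(\ell-1,e,\nu-1)$ |
| $\ell$ even, $\nu=0$, $\Delta=4$ | (c) with $i=1$ | $(\ell-1,e,0)$ |
| $\ell$ even, $\nu=0$, $\Delta\ge8$ | (c) with $i=\min(3,\ell-e)$ | $(\ell-i,e,0)$ |

In each row the new data satisfy (6.2) and $\Delta'\ge-1$. We check the upper bound in (6.3).

In the first two rows, and in the last when $i=3$, the bound drops by $3$, $5$ and $9$ respectively. The discriminant drops by at least as much. In the third row $\ell\ge2$, so $\Delta'=3\le3(\ell-1)$.

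There remains the last row with $i=\ell-e\in\{1,2\}$. There
$$\Delta'\le e^2+6e+3i-i^2=e^2+6e+2 .$$
The new first Chern class has the parity of $e$, so $\Delta'\equiv-e^2\equiv e^2+6e\pmod 4$. Hence $\Delta'\le e^2+6e$, which is the required bound.

By induction, the neighbourhood given by Lemma 6.4 contains a bundle of the new type. Composing its map with the inclusion into a member of $\mathcal U$ multiplies the determinant by a power of $t$ or by $y-at$. That member of $\mathcal U$ has type $(\ell,e,\nu)$. ∎

**Theorem 6.7.** *Let $\mathbf A$ be a generic $m\times(m+2)$ matrix of degree $d\in\{1,2\}$ in $x,y$. Let $\delta,e,\nu\ge0$ be integers with $e+2\nu\le2\delta-md$. The following are equivalent.*

(i) *$\mathbf A$ has an open regime $(\mathbf B,\{f,h\})$ with $\deg\mathbf B\le\delta$, where $f\in\mathbb C[x,y]$ has degree at most $e$ and $h\in\mathbb C[y]$ has degree at most $\nu$.*

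(ii) $6\delta+e(e+3)+2\nu\ \ge\ m(m+2)d^2+3md$.

*Proof.* Put $\ell=2\delta-md$. For $d\in\{1,2\}$ we have $3d-2=d^2$. Also $w(\{f,h\})\le e(e+3)/2+\nu$. So (i) implies (ii) by Theorem 5.1.

Conversely, assume (ii). For every matrix in $\mathcal A$, the dual of (4.2) gives $H^0(\mathcal K^\vee(-2))=0$. Since $\mathcal K\subset\mathcal O^n$, it follows that $\mathcal K$ is prioritary. We get a map from $\mathcal A$ to the stack of prioritary sheaves. It is smooth, and hence open, because $\mathcal A$ is smooth and the Kodaira–Spencer map is onto at every point (Lemma 4.2).

The hypotheses give (6.2), and (ii) gives (6.3) with $\Delta=m(m+2)d^2$. By Lemma 6.6, the matrices whose kernel has type $(\ell,e,\nu)$ are dense in $\mathcal A$. For these matrices the map has source $\mathcal O(-\delta)^2$, so they satisfy (i) by Lemma 4.1. By Remark 3.4, every generic matrix does too. ∎

The case $d=1$, $\nu=0$ is (1.1).

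## 7 Hermite forms and examples

We use one classical fact, and include its proof.

**Fact 7.1.** *Let $\mathbf T$ be the $k\times(k+2)$ band matrix whose rows are the shifts of $(x,y,t)$. Every vector of $k$ forms of degree $k$ equals $\mathbf T\mathbf v$ for some vector $\mathbf v$ of forms of degree $k-1$. The same holds for the homogenization of a generic linear $k\times(k+2)$ matrix.*

*Proof.* For each monomial $x^\alpha y^\beta t^\gamma$ of degree $k$, some maximal minor of $\mathbf T$ equals that monomial plus terms of lower degree in $y$. So the minors span all forms of degree $k$, and Cramer's rule gives the claim. Surjectivity is an open condition defined over $\mathbb Q$. ∎

### 7.1 Unimodular cofactors

Let $\mathbf A$ be a generic linear $m\times(m+2)$ matrix in $x,y$. The Hermite form of $\mathbf A^T$ over $\mathbb C(y)[x]$ is
$$\mathbf H=\begin{bmatrix}\mathbf I_m\\ \mathbf 0\end{bmatrix},$$
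and it is the same for every value of $y$. It is also a triangular Smith form.

A *cofactor* is a matrix $\mathbf U$, unimodular over $\mathbb C(y)[x]$, with $\mathbf U\mathbf A^T=\mathbf H$. Its *degree* is the total degree of $\mathrm{den}(\mathbf U)\,\mathbf U$, where $\mathrm{den}(\mathbf U)\in\mathbb C[y]$ is the least common denominator. Its *ramification points* are the values $y=a$ at which it is undefined or not unimodular. In the construction of Corless et al. (2025, Theorem 6.1), carried out over $\mathbb C$, each excluded value of $y$ receives a regime of its own.

**Corollary 7.2.** *For this matrix, every cofactor has degree at least $m(m+7)/10$. For every integer $\delta\ge m(m+6)/8$, the least number of ramification points of a cofactor of degree at most $\delta$ is*
$$\max\bigl(0,\ m(m+5)/2-3\delta\bigr).$$

*Proof.* Let $\mathbf U$ have degree at most $\delta$ and $\nu$ ramification points. The last two rows of $\mathrm{den}(\mathbf U)\,\mathbf U$ give a nullspace basis of $\mathbf A$ that is valid off $\nu$ lines $y=a_i$. With $\ell=2\delta-m$, Corollary 5.7(b) gives
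$$5\ell\ge m(m+2)\qquad\text{and}\qquad3\ell+2\nu\ge m(m+2).$$
These are the two lower bounds.

Conversely, let $\delta\ge m(m+6)/8$ and let $\nu$ be the stated number. Then $2\nu\le2\delta-m$. Theorem 6.7 with $e=0$ gives a basis $\mathbf B$ of degree at most $\delta$, valid where some $h\in\mathbb C[y]$ of degree at most $\nu$ is nonzero.

By Fact 7.1, $\mathbf A$ has a polynomial right inverse $\mathbf S$ of degree at most $m-1\le\delta$. Put $\mathbf U=[\,\mathbf S\ \ \mathbf B\,]^T$. Then $\mathbf U\mathbf A^T=\mathbf H$, and $\det\mathbf U$ vanishes only where $h(y)=0$. So $\det\mathbf U$ lies in $\mathbb C[y]$ and has at most $\nu$ distinct roots. ∎

So no choice of cofactor avoids the quadratic dependence on dimension in Theorem 4.6 of Corless et al., even when the Hermite form is constant. For these matrices all the extra regimes can be removed by a cofactor whose degree is asymptotically within a factor $5/3$ of the least possible.

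### 7.2 Entries of higher degree

For generic matrices, the bound of Theorem 5.1 grows linearly with $d$. There are special matrices of constant rank for which the whole tradeoff grows quadratically with $d$.

**Theorem 7.3.** *Let $r\ge2$ be even, let $d\ge1$, and put $M=r(d+1)/2$. Let $\mathbf A$ be a generic linear $M\times(M+2)$ matrix in $x,y$. There is an $(r+2)\times(r+2)$ matrix $\hat{\mathbf A}$ of degree at most $d$, of rank $r$ at every point, whose open regimes realize the same column degree bounds and sets $N$ as those of $\mathbf A$. In particular, every open regime $(\mathbf B,N)$ of $\hat{\mathbf A}$ satisfies*
$$6\deg\mathbf B+2w(N)\ \ge\ M(M+5)\ >\ (rd)^2/4 .$$

*Proof.* Let $\mathcal K$ be the kernel bundle of $\mathbf A$, with dual sequence
$$0\to\mathcal O(-1)^M\to\mathcal O^{M+2}\to\mathcal K^\vee\to0 .$$
The first $r+2$ coordinates give a map $\psi:\mathcal O^{r+2}\to\mathcal K^\vee$. Let $\mathbf A'$ consist of the last $M-r=r(d-1)/2$ rows of $\mathbf A^T$. On global sections twisted by $j$, the cokernel of $\psi$ is the degree $j$ part of the graded cokernel of $\mathbf A'$.

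This cokernel vanishes for $j\ge d-1$. For $d=1$ there is nothing to prove. For $d\ge2$, Fact 7.1 gives the vanishing for a block diagonal matrix with $r/2$ band blocks of size $(d-1)\times(d+1)$. The generic matrix $\mathbf A'$ has the same size, so the vanishing holds for it too.

Thus $\psi$ is onto, and its kernel $\mathcal R$ is a bundle of rank $r$ with $H^1(\mathcal R(d-1))=0$. Also $H^2(\mathcal R(d-2))=0$, because $H^1(\mathcal K^\vee(d-2))$ and $H^2(\mathcal O(d-2))$ vanish. By Castelnuovo–Mumford regularity, $\mathcal R(d)$ is generated by its global sections. On a surface, $r+2$ general sections suffice.

Take these sections as the rows of $\hat{\mathbf A}$. Then $\hat{\mathbf A}$ has rank $r$ on all of $\mathbb P^2$, and its kernel bundle is isomorphic to $\mathcal K$. As in Lemma 4.1, the possible degree bounds and sets $N$ depend only on this bundle. The inequality is Theorem 5.1 for $\mathbf A$. ∎

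### 7.3 A system of ten equations

For a generic linear $10\times12$ system in $x,y$, inequality (1.1) reads $6\delta+e(e+3)\ge150$. The least degree $\delta$ of a basis valid off a curve of degree at most $e$ is as follows.

| $e$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $\ge9$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $\delta$ | 25 | 25 | 24 | 22 | 21 | 19 | 16 | 14 | 11 | 10 |

For the transposed matrix, no Hermite cofactor has degree below $17$. With degree at most $20,21,\dots,25$, the least numbers of ramification points are $15,12,9,6,3,0$.

## 8 Conclusions

For generic homogeneous systems over $\mathbb C$, with nullity and number of parameters both at least two, we have shown that the degree of a nullspace basis and the size of its proviso obey a joint lower bound. With two parameters, nullity two and entries of degree at most two, the bound gives the exact tradeoff between the degree of the basis and the degree of the excluded curve.

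We have not shown that Theorem 5.1 is attained when the nullity, the degree $d$, or the number of parameters exceeds two. For the cofactors of Section 7.1, the range $m(m+7)/10\le\delta<m(m+6)/8$ remains open.

The lower bound uses characteristic zero to extend derivations, and we do not know whether it holds in positive characteristic. The construction in Section 6 takes eigenvalues and uses deformations. It therefore gives neither an efficient algorithm nor a basis over the field of the input coefficients. It would be useful to know the exact tradeoff when only rational operations are allowed.
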